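# A dimension-free guarantee for local minima of balanced $k$-means on log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm and its variants are known to approach critical points of the clustering objective, but a critical point can be arbitrarily far from optimal, even for the uniform distribution on a square. For balanced $k$-means, which approximates a distribution in Wasserstein distance by $k$ equally weighted points, existing bounds on the value reached require a well-spread initialization and give only the square root of the optimal rate. This paper proves that for every log-concave distribution, in every dimension and for every $k$, each local minimum is within a universal constant factor of the global minimum. The same holds for bounded perturbations of log-concave distributions. The proof has two steps. A local step turns second-order stability into an integral inequality for each cell. A global step tests this inequality by resampling within a coarser partition. It follows that damped Lloyd iterations, from almost every initialization, can converge only to a constant-factor approximation. For ordinary $k$-means, the mass of the largest cluster certifies the quality of any local minimum.

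## 1 Introduction

We study how good a local minimum of a clustering objective has to be. Concretely, let $\mu$ be a probability distribution on $\mathbb R^d$ and let $p=(p_1,\dots,p_k)$ be a probability vector. The cost of a configuration $Y=(y_1,\dots,y_k)$ is
$$F_p(Y):=W_2^2\Big(\mu,\sum_{i=1}^kp_i\delta_{y_i}\Big). \tag{1}$$
This is the least mean squared distance attainable when center $y_i$ must receive a fraction $p_i$ of the data. Minimizing over $p$ gives the ordinary $k$-means cost $\mathbb E\min_i|X-y_i|^2$, whose optimal value we denote by $\mathrm{OPT}_k$. Fixing $p_i=1/k$ gives *balanced $k$-means*, also called uniform quantization, with cost $F$ and optimal value $\mathrm{OPT}^{\rm bal}_k$. Equal weights are used to build coresets (Claici et al., 2018) and to prevent collapse in self-supervised learning (Asano et al., 2020).

The cost (1) is nonconvex and has poor critical points, yet Lloyd-type iterations usually reach low values. Mérigot et al. (2021) gave a quantitative explanation. For a density on a convex body $\Omega$, one Lloyd step from points at mutual distances of order at least $k^{-1/d}$ reaches cost $C_{d,\Omega}\,k^{-1/d}$. This leaves two questions open.

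- **(i) Rate:** *does local optimization reach the optimal order, wherever it starts?* For densities bounded above and below on $\Omega$, the optimal cost has order $k^{-2/d}$. The bound above exceeds it by the unbounded factor $k^{1/d}$, and it deteriorates when the initial points are close together.
- **(ii) Dimension:** *can the approximation factor be independent of the dimension and of the shape of the distribution?* On the line, a log-concave density has a unique locally optimal $k$-means solution (Trushkin, 1982; Kieffer, 1983). Uniqueness already fails in the plane, and we know of no approximate substitute in higher dimensions.

We answer both questions affirmatively. There is a universal constant $C$ such that, for all $d$, all $k$ and all log-concave $\mu$,
$$F(Y)\le C\cdot\mathrm{OPT}^{\rm bal}_k\qquad\text{for every local minimizer }Y\text{ of }F. \tag{2}$$
The conclusion holds at every second-order stationary point, and it extends to unequal weights and to bounded perturbations of $\mu$ (Theorem 3.1). The argument has two steps.

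- In the *local step*, we move one center along the principal axis of its cell. The mass constraints make all other cells respond, and we have no explicit control over this response. Prékopa's theorem lets us bypass it. We obtain that a soft version of the cell, at a temperature proportional to its largest variance, has mass comparable to that of the cell itself (Proposition 2.3).
- In the *global step*, we resample a data point within a coarser partition. The new point is too spread out to remain in the soft cell. On average, however, its assignment penalty is controlled by the cost of that partition. Comparing these facts bounds the variances of the cells (Lemma 2.4).

Table 1 places the result among earlier guarantees.

| Result | Setting | Configuration | Guarantee |
|---|---|---|---|
| Trushkin (1982); Kieffer (1983) | log-concave, $d=1$, free weights | any local minimizer | optimal |
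| Mérigot et al. (2021) | density on a convex body, equal weights | one step from well-spread points | $C_{d,\Omega}\,k^{-1/d}$ |
| Portales et al. (2024) | subanalytic density, equal or free weights | limit of Lloyd's algorithm | critical point |
| **Theorem 3.1** | log-concave up to a bounded factor, any $d$, equal weights | any local minimizer | $C\cdot\mathrm{OPT}^{\rm bal}_k$ |

*Table 1: Guarantees for locally optimized configurations.*

### 1.1 Prior Work

**Lloyd's algorithm and its local minima.** Convergence theory for the method of Lloyd (1982) mostly concerns stationarity. Dasgupta et al. (2022) treat online variants. Portales et al. (2024) prove convergence of the whole sequence for subanalytic densities, and point out that their theorem does not describe the critical point reached. On general data, local minima can be arbitrarily bad, and constant-factor local search uses nonlocal swaps of centers (Kanungo et al., 2004). Qian et al. (2022) describe the spurious minima of separated mixtures. Lederman et al. (2026) show that on finite, noisy, high-dimensional samples almost every partition can be a fixed point. Our results concern the population objective.

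**Log-concavity and quantization.** Deriving variance inequalities from Prékopa–Leindler-type inequalities is a technique of Bobkov and Ledoux (2000). Delalande and Mérigot (2023) use the Brascamp–Lieb inequality to prove stability of optimal transport. The largest variance of a cluster appears as a critical temperature in deterministic annealing (Rose et al., 1990). Our two coarse partitions adapt the greedy selection of Mettu and Plaxton (2003) and multiscale constructions such as that of Dereich et al. (2013). Our lower bound is Shannon's, which Marsiglietti and Kostina (2018) study for log-concave sources, combined with the slicing theorem of Klartag and Lehec (2025).

### 1.2 Organization of the paper

Section 2 develops the two steps. Section 3 states the main theorem and examines its hypotheses, and §4 applies it to Lloyd's algorithm and to ordinary $k$-means. All proofs are in the appendix.

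**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\mathbb B(z,r)$ for a closed ball. Throughout, $X\sim\mu$ and $p_{\max}=\max_ip_i$. Centers of weight zero do not affect (1) and are ignored. The letters $c,C$ denote positive constants that may change between lines and depend only on the parameter $R$ of Assumption 1.

## 2 Geometric tools: stable cells and groupings

### 2.1 Assumptions on $\mu$

**Assumption 1.** There are a probability measure $\nu$ with a log-concave density on $\mathbb R^d$ and a number $R\ge1$ such that $d\mu=f\,d\nu$, where $1/R\le f\le R$ and $f$ is continuous on the interior of the support of $\nu$.

Log-concave distributions correspond to $R=1$. Every continuous positive density on a compact convex body is also covered, with $\nu$ uniform. We write $\rho$ for the Lebesgue density of $\mu$. We choose coordinates in which $\nu$ has mean zero and covariance $\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$, with $\sigma_1\ge\dots\ge\sigma_d>0$.

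Suppose that the points of $Y$ are distinct. By semi-discrete duality (Aurenhammer et al., 1998), there are offsets $b_i$ such that, with
$$\ell_i(x)=\langle y_i,x\rangle+b_i,\qquad \varphi=\max_i\ell_i,\qquad V_i=\{\ell_i=\varphi\},$$
the convex cells $V_i$ have masses $\mu(V_i)=p_i$, and sending $V_i$ to $y_i$ is optimal in (1). Moreover, with $\Phi(Y,b)=\int\varphi\,d\mu$,
$$F_p(Y)=\mathbb E|X|^2+\sum_ip_i|y_i|^2-2\min_b\Big\{\Phi(Y,b)-\sum_ip_ib_i\Big\}. \tag{3}$$
Let $B_i(Y)$ and $S_i$ be the mean and covariance of $\mu$ conditioned on $V_i$. Given affine functions $u_1,\dots,u_k$, let $u$ be the function equal to $u_j$ on $V_j$, and put
$$Q(u):=\sum_{i<j}\int_{V_i\cap V_j}\frac{(u_i-u_j)^2}{|y_i-y_j|}\,\rho\,d\mathcal H^{d-1}.$$
The next formulas are standard; see de Gournay et al. (2019). We include a proof that covers unbounded supports.

**Lemma 2.1 (Derivatives).** *The function $\Phi$ is $C^2$ near $(Y,b)$. Along the perturbation $\ell_j\mapsto\ell_j+tu_j$, its first and second derivatives at $t=0$ are $\int u\,d\mu$ and $Q(u)$. The cost $F_p$ is $C^2$ on configurations of distinct points, with $\nabla_{y_i}F_p=2p_i(y_i-B_i(Y))$ and*
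$$\tfrac12\nabla^2F_p(Y)[\delta,\delta]=\sum_jp_j|\delta_j|^2-\min_{c_1,\dots,c_k}Q(u),\qquad u_j(x)=\langle\delta_j,x\rangle+c_j. \tag{4}$$
*Every local minimizer of $F_p$ consists of distinct points.*

**Definition 2.2 (Stable configuration).** A configuration $Y$ is *stable* for $p$ if its points are distinct, $\nabla F_p(Y)=0$ and $\nabla^2F_p(Y)\succeq0$.

Thus every local minimizer is stable. At a stable configuration each center is the mean of its cell, so $F_p(Y)=\sum_ip_i\operatorname{tr}S_i$.

### 2.2 What stability says about one cell

Let $\psi_i:=\varphi-\ell_i$. This convex function vanishes on $V_i$ and is positive elsewhere. It measures the penalty for assigning a point to center $i$. Let $\lambda_i$ be the largest eigenvalue of the covariance of $\nu(\cdot\mid V_i)$. Let $s_i(x)$ be the coordinate of $x$ along a corresponding unit eigenvector, centered under $\nu(\cdot\mid V_i)$.

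**Proposition 2.3 (Soft cells are light).** *There are constants $\beta,A_0\ge1$, depending only on $R$, such that every cell of a stable configuration satisfies*
$$\int\exp\Big(-\frac{\beta\psi_i+s_i^2/2}{\lambda_i}\Big)\,d\mu\le A_0\,p_i. \tag{5}$$

Proposition 2.3 is proved in Appendix A.2. To see what it excludes, cut the unit square into $k$ parallel strips. Then $\lambda_i$ has order one and $\psi_i$ is bounded, so the left side of (5) has order one while $p_i=1/k$.

### 2.3 From cells to groupings

A *$q$-grouping* is a family of disjoint Borel sets $G_1,G_2,\dots$, each of $\mu$-mass at least $q$. Its *cost* is $\Delta=\sum_g\min_z\int_{G_g}|x-z|^2d\mu$, and its *leftover* $L$ is the complement of their union. A cell $V_i$ is *covered* if $\mu(V_i\setminus L)\ge p_i/2$.

**Lemma 2.4 (Transfer).** *There is a constant $A\ge1$, depending only on $R$, with the following property. Let $Y$ be stable, $D=F_p(Y)$ and $m\ge1$. For every $q$-grouping with $q\ge Ae^mp_{\max}$,*
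$$m\sum_{i\ \mathrm{covered}}p_i\|S_i\|_{\rm op}\le C\big(\Delta+\sqrt{D\Delta}\big).$$

The factor $m$ is what removes the dimension. Bounding a trace over $m$ coordinates by the operator norm loses a factor $m$. Groups that are $e^m$ times heavier than the cells recover this factor, and in $m$ dimensions they need only be a constant factor wider.

### 2.4 Groupings by merging and by carving

Our first grouping merges the cells of a near-optimal balanced solution.

**Lemma 2.5 (Merging).** *For every integer $n$ with $1\le n\le k/(4R)$, there is an $(n/k)$-grouping with empty leftover and cost at most $Cn^2\,\mathrm{OPT}^{\rm bal}_k$.*

The second uses only the directions of large variance. For $h>0$ and real $N\ge1$, define $\Gamma(h)$ and $h_N\in(0,\sigma_1]$ by
$$\Gamma(h):=\sum_{j=1}^d\min\{\sigma_j^2,h^2\},\qquad\prod_{j=1}^d\max\{1,\sigma_j/h_N\}=N.$$
Thus $\Gamma(h_N)$ is the distortion-rate function, at rate $\log N$, of a Gaussian with the covariance of $\nu$.

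**Lemma 2.6 (Carving).** *Let $h>0$ and suppose that $m:=\#\{j:\sigma_j\ge h\}\ge8$. If $q\cdot18^m\prod_{j\le m}(\sigma_j/h)\le1$, then there is a $q$-grouping with cost at most $C\,\Gamma(h)$ and with $\mu(L)\le C(h/\sigma_8)^4$.*

Finally, $\Gamma$ bounds the cost of every $k$-point configuration from below.

**Lemma 2.7 (Lower bound).** *For all $k\ge1$, $\ \mathrm{OPT}^{\rm bal}_k\ge\mathrm{OPT}_k\ge c\,\Gamma(h_k)$.*

Lemmas 2.4–2.7 are proved in Appendices A.3 and A.4.

## 3 Guarantees for stable configurations

### 3.1 The approximation bound

**Theorem 3.1.** *Let $\mu$ satisfy Assumption 1, let $p$ be a probability vector of length $k$, and put $\Lambda:=kp_{\max}$. Every stable configuration $Y$, and in particular every local minimizer of $F_p$, satisfies*
$$F_p(Y)\le C\Lambda^2\,\mathrm{OPT}^{\rm bal}_k. \tag{6}$$
*If $d\ge8$, it also satisfies*
$$F_p(Y)\le C\Big(\frac{\sigma_1}{\sigma_8}\Big)^2\Gamma(h_{1/p_{\max}})\le C\Big(\frac{\sigma_1}{\sigma_8}\Big)^2\Lambda^2\,\mathrm{OPT}_k. \tag{7}$$
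*The constants depend only on $R$. For log-concave $\mu$ they are universal.*

Theorem 3.1 is proved in Appendix B. Equal weights give $\Lambda=1$, and hence (2). The bound (7) compares with the best unconstrained solution, at the price of a factor involving only the top eight eigenvalues. The constants produced by the proof are large, and we have not optimized them.

### 3.2 Sharpness of the statement

- **Criticality does not suffice.** For the uniform distribution on $[0,1]^2$, the centers of $k$ equal parallel strips form a critical point of cost at least $1/12$.
- **Some condition on $\mu$ is needed.** Let $\mu$ be uniform on four discs of radius $1/2$ centered at $(\pm a,\pm1)$, with $a\ge1$ and $k=2$. The configuration $(0,\pm1)$ is a local minimizer of cost at least $a^2$, whereas $(\pm a,0)$ costs less than $2$.
- **The constant cannot be one.** Let $\mu$ be uniform on $[-a,a]\times[-1,1]$ and $k=2$. At the critical point $(0,\pm\frac12)$, the minimum in (4) equals $a^2(\delta_{1,1}-\delta_{2,1})^2/6$. This point is therefore a strict local minimizer when $a^2<3/2$. Its cost is $(4a^2+1)/(a^2+4)$ times that of $(\pm\frac a2,0)$, so $C\ge14/11$ in (2).
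- **The factor $\Lambda^2$ is optimal.** Let $\mu$ be uniform on $[0,1]$, and give equal weight to $k/\Lambda$ of the centers. The least cost is then $\Lambda^2\,\mathrm{OPT}^{\rm bal}_k$.

## 4 Applications

### 4.1 Lloyd's algorithm

Take equal weights, and write $B(Y)=(B_1(Y),\dots,B_k(Y))$ for the Lloyd map. The damped iteration
$$Y^{n+1}=(1-\tau)Y^n+\tau B(Y^n),\qquad0<\tau<1, \tag{8}$$
is gradient descent on $F$ with step size $\tau k/2$. We also consider a *jittered* iteration, in which $Y^{n+1}$ is the cheaper of $B(Y^n)$ and $B(Y^n+\varepsilon\xi_n)$. Here $\varepsilon>0$ is arbitrarily small, and the $\xi_n$ are independent and uniform on the unit ball of $\mathbb R^{dk}$.

**Corollary 4.1.** *Let $\mu$ satisfy Assumption 1, and let $C$ be the constant in (6).*

*(a) Fix $\tau\in(0,1)$. For Lebesgue-almost every $Y^0$, if (8) converges, then its limit costs at most $C\cdot\mathrm{OPT}^{\rm bal}_k$. Convergence always holds when $\rho$ is compactly supported and globally subanalytic.*

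*(b) For every $Y^0$ with distinct points and every $\varepsilon>0$, the jittered iteration satisfies $\lim_nF(Y^n)\le C\cdot\mathrm{OPT}^{\rm bal}_k$ almost surely.*

The last condition in (a) covers uniform and truncated Gaussian distributions on polytopes and ellipsoids. The initial points need not be spread out. They may, for instance, be drawn at random from an arbitrarily small ball.

### 4.2 Capacitated and ordinary $k$-means

For a compact set $\mathcal W$ of probability vectors, let $F_{\mathcal W}=\min_{p\in\mathcal W}F_p$. The choice $\mathcal W=\{p:p_{\max}\le\Lambda/k\}$ gives capacitated $k$-means, and the full simplex gives ordinary $k$-means.

**Corollary 4.2.** *Let $\mu$ satisfy Assumption 1, let $Y$ be a local minimizer of $F_{\mathcal W}$, and let $p$ attain the minimum at $Y$. Then (6) holds for $F_{\mathcal W}(Y)$, and so does (7) when $d\ge8$. In particular, if $\mu$ is log-concave with identity covariance and $d\ge8$, every local minimizer of ordinary $k$-means satisfies*
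$$\mathbb E\min_i|X-y_i|^2\le Cd\,p_{\max}^{2/d}\le C(kp_{\max})^{2/d}\,\mathrm{OPT}_k,$$
*where $p_{\max}$ is the mass of its largest cluster.*

The quantity $p_{\max}$ can be read off the solution, so it serves as a certificate. In the isotropic case, the approximation factor stays bounded even if the largest cluster is $2^d$ times heavier than average. Both corollaries are proved in Appendix C.

## 5 Conclusion

On log-concave distributions, every local minimum of balanced $k$-means is a constant-factor approximation, uniformly in the dimension, the covariance and the number of centers. Two questions remain open. For ordinary $k$-means our bound depends on the largest cluster mass, and we do not know whether local optimality alone controls this mass. In addition, Corollary 4.1 is asymptotic and concerns the population cost, so bounds on the number of iterations and samples are a natural next step.

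# Appendix

Appendices A–C contain the proofs for §§2–4 in order. Appendix D states the published results (H1)–(H6) that they use.

## A Proofs of results in §2

### A.1 Proofs of results in §2.1

**Proof of Lemma 2.1.** Work on the open set of parameters $(Y,b)$ for which the $y_i$ are distinct and every cell has positive mass. Ties have measure zero, so dominated convergence gives
$$\partial_{(y_i,b_i)}\Phi=\int(x,1)\,\rho(x)\prod_{j\ne i}\mathbf 1\{\ell_i(x)>\ell_j(x)\}\,dx.$$

Consider the hyperplane $H_{ij}=\{\ell_i=\ell_j\}$. It has positive mass on both sides, so it meets the boundary of the convex support in an $\mathcal H^{d-1}$-null set. It also differs from $H_{il}$ for $l\ne j$. Otherwise one of $\ell_i,\ell_j,\ell_l$ would be a strict convex combination of the other two, and its cell would be null. Hence the integrand, with its $j$th indicator removed, is continuous at $\mathcal H^{d-1}$-almost every point of $H_{ij}$. It decays exponentially by (H1).

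Now move this one hyperplane and integrate along lines normal to it. By dominated convergence, the derivative is
$$\int_{V_i\cap V_j}(x,1)\,\frac{u_i-u_j}{|y_i-y_j|}\,\rho\,d\mathcal H^{d-1}.$$
For the same reasons, this expression is continuous in all the hyperplanes. Thus $\Phi$ is $C^2$, and summing over $i$ and $j$ gives the second derivative $Q(u)$.

On constant functions $u_j=c_j$, the form $Q$ is the Laplacian of the weighted adjacency graph of the cells. This graph is connected, because a generic segment in the interior of the support passes from cell to cell through facets. By convexity and the implicit function theorem, the minimizer $b$ in (3) is unique and $C^1$ in $Y$, up to a common additive constant. Differentiating (3) gives the gradient and (4).

Finally, let $Y$ be a local minimizer and let $(X,I)$ be any optimal coupling with $I\sim p$. The function $Y'\mapsto\mathbb E|X-y'_I|^2$ dominates $F_p$ and agrees with it at $Y$. Hence $y_i=\mathbb E[X\mid I=i]$. If $y_i=y_j$, redivide the mass sent to these two indices by a hyperplane, keeping the amounts $p_i$ and $p_j$. The coupling remains optimal, but the two conditional means now differ, a contradiction. ∎

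### A.2 Proofs of results in §2.2

Fix a stable configuration and a cell $V=V_i$. Write $\psi=\psi_i$, $s=s_i$ and $v=\nu(V)$, so that $p_i/R\le v\le Rp_i$. Apply (4) with $\delta_i=\nabla s$ and $\delta_j=0$ for $j\ne i$. Adding a common constant to all $u_j$ does not change $Q$. We therefore obtain a function $u$ with
$$u=s\ \text{ on }V,\qquad u=c_j\ \text{ on }V_j\ \ (j\ne i),\qquad Q(u)\le p_i. \tag{9}$$

**Lemma A.1.** *Let $\beta,\eta>0$ and $\theta\in\mathbb R$, and put $w=\exp\big(-\beta\psi-(s-\theta)^2/(2\eta^2)\big)$. Then*
$$\min_a\int(u-a)^2w\,d\nu\le R^2v\,(\beta^{-1}+\eta^2).$$

**Proof.** For $t\in\mathbb R$, define
$$\Psi_t(x)=\max\Big\{ts(x)+\tfrac12\beta\eta^2t^2,\ \max_{j\ne i}\big(\ell_j(x)-\ell_i(x)+tc_j\big)\Big\},$$
so that $\Psi_0=\psi$. The function $\beta\Psi_t(x)+(s(x)-\theta)^2/(2\eta^2)$ is jointly convex in $(x,t)$. Indeed, its first branch equals $(s-\theta+\beta\eta^2t)^2/(2\eta^2)+\beta\theta t$, and each other branch is an affine function plus a convex quadratic. By (H1),
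$$Z(t):=\int\exp\Big(-\beta\Psi_t-\frac{(s-\theta)^2}{2\eta^2}\Big)d\nu\qquad\text{satisfies}\qquad Z(t)Z(-t)\le Z(0)^2. \tag{10}$$

Put $r_t=\Psi_t-\psi-tu$. Evaluating the branch that is active at $t=0$ shows that $r_t\ge0$. Taylor's formula for $\Phi$, together with (9), gives
$$\int r_t\,d\mu=\frac{t^2}2\big(Q(u)+\beta\eta^2p_i\big)+o(t^2),\qquad\text{so}\qquad\int r_t\,d\nu\le\frac{t^2}2R^2v(1+\beta\eta^2)+o(t^2).$$

Off $V$ the function $u$ is bounded. On $V$, the Gaussian factor gives $we^{-\beta tu}\le\exp(-\beta\theta t+\beta^2\eta^2t^2/2)$. Hence $\sup_xwe^{-\beta tu}\le1+o(1)$ as $t\to0$. Write $M_n=\int u^nw\,d\nu$. Using $e^{-\beta r_t}\ge1-\beta r_t$,
$$Z(t)=\int we^{-\beta tu}e^{-\beta r_t}d\nu\ge M_0-\beta tM_1+\frac{t^2}2\Big(\beta^2M_2-\beta R^2v(1+\beta\eta^2)\Big)+o(t^2).$$
Insert this bound for $t$ and $-t$ into (10), and compare the coefficients of $t^2$. This yields $M_2-M_1^2/M_0\le R^2v(\beta^{-1}+\eta^2)$, which is the claim. ∎

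**Proof of Proposition 2.3.** Stability and (5) are invariant under dilations, so assume $\lambda_i=1$. Since $V$ is convex, the law of $s$ under $\nu(\cdot\mid V)$ is log-concave, with mean zero and variance one. Set $\eta=10^{-6}R^{-2}$ and $\beta=\eta^{-2}$, and define
$$w_\theta=e^{-\beta\psi-(s-\theta)^2/(2\eta^2)},\qquad z(\theta)=\int w_\theta\,d\nu,\qquad a_\theta=\frac1{z(\theta)}\int uw_\theta\,d\nu,\qquad W=e^{-\beta\psi-s^2/2}.$$
It suffices to prove that $\int W\,d\nu\le Cv$.

*Step 1: the average $a_\theta$ is close to $\theta$.* Let $|\theta|\le1/10$. Restricting to $|s-\theta|\le\eta$ and using (H2),
$$z(\theta)\ge\int_Vw_\theta\,d\nu\ge\frac{2\eta e^{-1/2}}{16}\,v\ge\frac{\eta v}{14}. \tag{11}$$
On $V$ we have $(a_\theta-\theta)^2\le2(u-a_\theta)^2+2(s-\theta)^2$ and $(s-\theta)^2w_\theta\le\eta^2$. Integrating against $w_\theta$ over $V$ and applying Lemma A.1,
$$(a_\theta-\theta)^2\,\frac{\eta v}{14}\le4R^2\eta^2v+2\eta^2v.$$
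Hence $(a_\theta-\theta)^2\le84R^2\eta$, which gives $|a_\theta-\theta|\le1/40$.

*Step 2: one value of $z$ is small.* Lemma A.1, with width $1$ and center $0$, provides $a\in\mathbb R$ with $\int(u-a)^2W\,d\nu\le2R^2v$. By Step 1, $a_{1/20}-a_{-1/20}\ge1/20$. So some $\theta_*\in\{-1/20,1/20\}$ satisfies $|a_{\theta_*}-a|\ge1/40$. Since $s^2/2\le(s-\theta_*)^2+\theta_*^2$, we have $w_{\theta_*}\le2W$. Jensen's inequality now gives
$$\frac{z(\theta_*)}{1600}\le z(\theta_*)(a_{\theta_*}-a)^2\le\int(u-a)^2w_{\theta_*}d\nu\le4R^2v. \tag{12}$$

*Step 3: all values of $z$ are controlled.* By (H1), $g(\theta)=\log(z(\theta)/v)$ is concave. By (12), $g(\theta_*)\le C$, and by (11), $g(\theta_*\pm1/20)\ge-C$. Any supergradient of $g$ at $\theta_*$ is therefore bounded in absolute value by a constant. Consequently $z(\theta)\le v\,e^{C(1+|\theta|)}$ for all $\theta\in\mathbb R$. The convolution formula for Gaussians finishes the proof:
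$$\sqrt{2\pi\eta^2(1-\eta^2)}\int W\,d\nu=\int_{\mathbb R}z(\theta)\,e^{-\theta^2/(2(1-\eta^2))}\,d\theta\le Cv.\qquad∎$$

### A.3 Proofs of results in §2.3

**Proof of Lemma 2.4.** Take $A=A_0e^{2R^2}$. Since $\mu(\cdot\mid V_i)\le R^2\nu(\cdot\mid V_i)$,
$$\|S_i\|_{\rm op}\le R^2\lambda_i,\qquad\mathbb E[s_i(X)^2\mid X\in V_i]\le R^2\lambda_i. \tag{13}$$
Let $I$ be the index of the cell containing $X$. If $X\in G_g$, draw $X'$ independently from $\mu(\cdot\mid G_g)$. If $X\in L$, put $X'=X$. Then $X'\sim\mu$.

Fix a covered cell $i$ and let $E_i=\{I=i,\ X\notin L\}$. Given $E_i$, the law of $X'$ is a mixture of the measures $\mu(\cdot\mid G_g)$, so its density with respect to $\mu$ is at most $1/q$. Jensen's inequality and (5) give
$$\exp\Big(-\frac1{\lambda_i}\mathbb E\big[\beta\psi_i(X')+\tfrac12s_i(X')^2\,\big|\,E_i\big]\Big)\le\frac{A_0p_i}q\le e^{-m-2R^2}.$$
We have $\frac12s_i(X')^2\le s_i(X)^2+|X-X'|^2$ and $\mathbb P(E_i\mid I=i)\ge1/2$. All terms are nonnegative, so (13) yields
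$$(m+2R^2)\lambda_i\le2R^2\lambda_i+2\,\mathbb E\big[\beta\psi_i(X')+|X-X'|^2\,\big|\,I=i\big].$$
Multiplying by $p_i$ and summing over covered cells,
$$m\sum_{i\ \rm covered}p_i\lambda_i\le2\beta\,\mathbb E\psi_I(X')+2\,\mathbb E|X-X'|^2. \tag{14}$$

It remains to bound the right side. Let $\bar X=\mathbb E[X'\mid X]$. This is the mean of the group containing $X$, or $X$ itself on $L$. Thus
$$\mathbb E|X-\bar X|^2=\Delta,\qquad\mathbb E|X-X'|^2=2\Delta,\qquad\mathbb E\langle\bar X,X-\bar X\rangle=0.$$
Because $X'\sim\mu$, we have $\mathbb E\varphi(X')=\mathbb E\varphi(X)=\mathbb E\ell_I(X)$. The offsets $b_i$ therefore cancel, and
$$\mathbb E\psi_I(X')=\mathbb E\langle y_I,X-X'\rangle=\mathbb E\langle y_I-\bar X,X-\bar X\rangle=\Delta+\mathbb E\langle y_I-X,X-\bar X\rangle\le\Delta+\sqrt{D\Delta}.$$
Substituting into (14) and using (13) completes the proof. ∎

### A.4 Proofs of results in §2.4

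**Proof of Lemma 2.5.** Choose a partition $U_1,\dots,U_k$ into sets of mass $1/k$, and points $z_1,\dots,z_k$, such that the map $T$ sending $U_i$ to $z_i$ has cost $D_*:=\mathbb E|X-T(X)|^2\le2\,\mathrm{OPT}^{\rm bal}_k$. Write $P(r)=\mathbb P(|X-T(X)|>r)$. Let $r_i$ be the least radius for which $\mathbb B(z_i,r_i)$ contains $z_j$ for at least $n$ indices $j$.

We first bound these radii. Fix $r>0$ and consider the indices with $r_i>r$. They are of two types.

- Suppose that $\mu(\mathbb B(z_i,r/2))>2n/k$. Fewer than $n$ centers lie in $\mathbb B(z_i,r)$, so $T$ moves mass at least $n/k$ of the smaller ball by more than $r/2$. Each point lies in fewer than $n$ such balls, since their centers would be within distance $r$ of one another. There are thus at most $kP(r/2)$ indices of this type.
- Otherwise $\nu(\mathbb B(z_i,r/2))\le2Rn/k\le1/2$. By (H3), there is a constant $C_1\ge2$ such that $\mu(\mathbb B(z_i,r/(C_1n)))\le1/(2k)$. At least half of the mass of $U_i$ is then moved by more than $r/(C_1n)$. There are at most $2kP(r/(C_1n))$ indices of this type.

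Integrating against $2r\,dr$ gives $k^{-1}\sum_ir_i^2\le3C_1^2n^2D_*$.

Next, scan the indices in increasing order of $r_i$, and select $z_i$ if no previously selected point lies within distance $2r_i$. Every $z_j$ is within distance $2r_j$ of a selected point, and two selected points satisfy $|z_i-z_l|>2\max\{r_i,r_l\}$. Attach each $U_j$ to a selected point nearest to $z_j$. A selected point $z_i$ receives every $U_j$ with $z_j\in\mathbb B(z_i,r_i)$, and hence mass at least $n/k$. The resulting grouping has cost at most $2D_*+8k^{-1}\sum_jr_j^2\le Cn^2D_*$. ∎

**Proof of Lemma 2.6.** Let $n_*\ge0$ be the largest integer with $2^{n_*}h\le\sigma_8$. For $0\le n\le n_*$, partition the first $m$ coordinates by nested grids of side $a_n=2^nh$. Shift all grids by one vector drawn uniformly from $[0,a_{n_*})^m$. We identify a cube $J$ with the cylinder $J\times\mathbb R^{d-m}$, and set
$$T_n=\sum_{J\text{ of level }n}\sqrt{q\,\nu(J)}.$$

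We first bound $\mathbb ET_n$. Let $g_n$ be the marginal density of $\nu$ on the first $m$ coordinates, convolved with the uniform density on a cube of side $a_n$. It is log-concave, with variances $\sigma_j^2+a_n^2/12$. Averaging over the shift gives $\mathbb ET_n=\sqrt q\,a_n^{-m/2}\int\sqrt{g_n}$.

Integrating the inequality $g_n((x+x_0)/2)\ge\sqrt{g_n(x)g_n(x_0)}$ in $x$ shows that $\int\sqrt{g_n}\le2^m\|g_n\|_\infty^{-1/2}$. The entropy of $g_n$ is at least $-\log\|g_n\|_\infty$, and at most that of a product Gaussian with the same variances. Therefore
$$(\mathbb ET_n)^2\le q\,4^m\prod_{j\le m}\sqrt{2\pi e\Big(\frac{\sigma_j^2}{a_n^2}+\frac1{12}\Big)}\le q\,18^m\prod_{j\le m}\max\Big\{1,\frac{\sigma_j}{a_n}\Big\}\le2^{-8n}.$$
For the last step, the first eight factors equal $2^{-n}\sigma_j/h$ and the others are at most $\sigma_j/h$. Thus $\mathbb ET_n\le16^{-n}$, and we may fix a shift with
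$$\sum_{n\le n_*}4^nT_n+16^{n_*}T_{n_*}\le3. \tag{15}$$

We now process the levels in increasing order. Inside each cube, carve sets of $\mu$-mass exactly $q$ from the part not yet grouped, until less than $q$ remains. The ungrouped mass after level $n$ is at most $\sum_J\min\{q,\mu(J)\}\le\sqrt R\,T_n$. Since $2^{n_*+1}h>\sigma_8$, (15) gives $\mu(L)\le48\sqrt R\,(h/\sigma_8)^4$.

Represent each group by the center of its cube in the first $m$ coordinates, and by zero in the others. By (15), the cost is at most
$$R\sum_{j>m}\sigma_j^2+\frac{mh^2}4\Big(1+\sqrt R\sum_{n=1}^{n_*}4^nT_{n-1}\Big)\le C\,\Gamma(h).\qquad∎$$

**Proof of Lemma 2.7.** The first inequality is immediate. Since $\mu\ge\nu/R$, it suffices to prove the second for $X\sim\nu$. Let $I$ index the nearest of $k$ given centers. Write $\Sigma=\operatorname{Cov}(X)$ and $Z=\Sigma^{-1/2}X$, and let $M=\mathbb E\operatorname{Cov}(Z\mid I)$ have eigenvalues $\kappa_1\le\dots\le\kappa_d$. By the rearrangement inequality for traces, the cost is at least $\operatorname{tr}(\Sigma M)\ge\sum_j\sigma_j^2\kappa_j$.

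Project $Z$ onto the span of the first $n$ eigenvectors of $M$. The projection is isotropic and log-concave, so its entropy is at least $-n\log L_0$ by (H4). Its conditional entropy given $I$ is at most $\frac12\sum_{j\le n}\log(2\pi e\kappa_j)$, by the Gaussian entropy bound and concavity of $\log\det$. The difference of these entropies is at most $\log k$. With $C_0=2\pi eL_0^2$, this gives $\prod_{j\le n}(C_0\kappa_j)\ge k^{-2}$ for every $n$.

Consequently, the numbers $t_j=\min\{1,C_0\kappa_j\}$ satisfy $\prod_jt_j\ge k^{-2}$. Under this constraint and $t_j\le1$, the sum $\sum_j\sigma_j^2t_j$ is minimized at $t_j=\min\{1,h_k^2/\sigma_j^2\}$, by reverse water-filling. The cost is therefore at least $\Gamma(h_k)/C_0$. ∎

## B Proofs of results in §3

**Proof of Theorem 3.1.** Write $D=F_p(Y)$ and $N=1/p_{\max}=k/\Lambda$. Since $N\le k$, we have $h_k\le h_N$. Dividing the products that define $h_k$ and $h_N$, and keeping only the first factor, gives $h_N/h_k\le\Lambda$. Lemma 2.7 then implies
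$$\Gamma(h_N)\le\Lambda^2\Gamma(h_k)\le C\Lambda^2\,\mathrm{OPT}_k. \tag{16}$$
Put $K=18eA$, $h=Kh_N$ and $m=\#\{j:\sigma_j\ge h\}$. Then
$$\Gamma(h)=mh^2+\sum_{j>m}\sigma_j^2\le K^2\Gamma(h_N).$$
Decompose $D=\sum_{i,j}D_{ij}$, where $D_{ij}=p_i(S_i)_{jj}$. Each term has the two bounds
$$D_{ij}\le p_i\|S_i\|_{\rm op},\qquad D_{ij}\le\int_{V_i}x_j^2\,d\mu. \tag{17}$$
By the second, the coordinates $j>m$ contribute at most $R\,\Gamma(h)$.

*Step 1: all but eight coordinates.* We claim that
$$D\le C\,\Gamma(h)+2D_0 \tag{18}$$
for a remainder $D_0$ satisfying
$$D_0\le8\sum_ip_i\|S_i\|_{\rm op},\qquad\text{and, if }d\ge8,\qquad D_0\le C(\sigma_1/\sigma_8)^2\,\Gamma(h). \tag{19}$$

Suppose first that $m<8$. Take $D_0=\sum_i\sum_{j\le m}D_{ij}$. Then (18) and the first bound in (19) hold. If $d\ge8$, then $\sigma_8<h$, so $D_0\le Rm\sigma_1^2\le R(\sigma_1/\sigma_8)^2mh^2$. This is the second bound.

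Now suppose that $m\ge8$, and put $q=Ae^m/N$. Since $\prod_{j\le m}(\sigma_j/h)\le NK^{-m}$,
$$q\cdot18^m\prod_{j\le m}\frac{\sigma_j}h\le A\Big(\frac{18e}K\Big)^m=A^{1-m}\le1.$$
Take the grouping of Lemma 2.6. By Lemma 2.4 and (17),
$$\sum_{i\ \rm covered}\ \sum_{j\le m}D_{ij}\le C\Big(\Gamma(h)+\sqrt{D\,\Gamma(h)}\Big)\le C\,\Gamma(h)+\frac D2.$$
The union $U$ of the uncovered cells has mass at most $2\mu(L)\le C(h/\sigma_8)^4$. The Cauchy–Schwarz inequality and (H2) give, for every $j$,
$$\sum_{i\ \rm uncovered}D_{ij}\le\Big(\mu(U)\int x_j^4\,d\mu\Big)^{1/2}\le C\,\frac{\sigma_j^2}{\sigma_8^2}\,h^2. \tag{20}$$
The terms (20) with $8<j\le m$ sum to at most $Cmh^2$. Let $D_0$ be the contribution of the uncovered cells in the coordinates $j\le8$. Then (18) follows by rearranging, and (19) follows from (17) and (20).

Combining (16), (18) and the second bound in (19) proves (7).

*Step 2: the remaining coordinates.* Let $n=\lceil Ae\Lambda\rceil$. If $n\le k/(4R)$, Lemma 2.5 provides an $(n/k)$-grouping that covers every cell and has cost $\Delta\le C\Lambda^2\,\mathrm{OPT}^{\rm bal}_k$. Since $n/k\ge Ae\,p_{\max}$, Lemma 2.4 applies with $m=1$. Together with (19), it gives
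$$2D_0\le C\big(\Delta+\sqrt{D\Delta}\big)\le C\Delta+\frac D2.$$
Substituting into (18) and using (16) proves (6).

If instead $n>k/(4R)$, then $N\le C$. The definition of $h_N$ gives $h_N\ge\sigma_1/N$. By (17),
$$D\le R\sum_j\sigma_j^2\le RN^2\,\Gamma(h_N),$$
and (6) again follows from (16). ∎

## C Proofs of results in §4

**Proof of Corollary 4.1.** We first show that $B$ takes values in a fixed compact set $\mathcal K$ of configurations with distinct points. Jensen's inequality gives $|B_i(Y)|^2\le k\,\mathbb E|X|^2$. By (H2), every slab of width $\gamma=\sigma_d/(2Rk)$ has $\mu$-mass at most $1/(2k)$. Hence $B_i(Y)$ and $B_j(Y)$ lie on opposite sides of $\{\ell_i=\ell_j\}$, each at distance at least $\gamma/2$ from it. This proves the assertion, and also shows that $\langle B_i-B_j,y_i-y_j\rangle>0$.

(a) By the last inequality, the map $G=(1-\tau)\,\mathrm{id}+\tau B$ preserves distinctness of the points. Keeping the cells of $Y^n$ while moving the centers shows that
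$$F(Y^n)-F(Y^{n+1})\ge\frac{\tau(2-\tau)}k\,|Y^n-B(Y^n)|^2\ge\frac12\,|\nabla F(Y^n)|\,|Y^{n+1}-Y^n|. \tag{21}$$
Thus $Y^n-B(Y^n)\to0$. The sequence is bounded, and its limit points are critical points in $\mathcal K$. For a compactly supported, globally subanalytic density, (21) and (H6) give convergence.

By Lemma 2.1, $G$ is $C^1$, with
$$\nabla G=I-\frac{\tau k}2\nabla^2F\succeq(1-\tau)I.$$
At a critical point that is not stable, $\nabla G$ has an eigenvalue larger than one. By (H5), the initial configurations from which (8) converges to such a point form a null set. For every other initialization the limit, if it exists, is stable, and Theorem 3.1 applies.

(b) Since $F(B(Y))\le F(Y)$, the costs are nonincreasing. Moreover, $Y^n\in\mathcal K$ for $n\ge1$, and the conditional expected decrease at step $n$ is at least
$$\chi(Y^n),\qquad\text{where}\quad\chi(Y):=\mathbb E\big(F(Y)-F(Y+\varepsilon\xi_0)\big)_+.$$
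The function $\chi$ is continuous, and it is positive wherever $Y$ is not a local minimizer. Fix $\zeta>0$. By Theorem 3.1, the compact set $\mathcal K\cap\{F\ge C\cdot\mathrm{OPT}^{\rm bal}_k+\zeta\}$ contains no local minimizer. Hence $\chi$ is bounded below on it by some $\chi_0>0$, and the expected number of visits to this set is at most $F(Y^0)/\chi_0$. Letting $\zeta\downarrow0$ along a sequence proves the claim. ∎

**Proof of Corollary 4.2.** We have $F_p\ge F_{\mathcal W}$ everywhere, with equality at $Y$. Thus $Y$ is a local minimizer of $F_p$, and Theorem 3.1 applies. For ordinary $k$-means, the cluster masses are a minimizing $p$. With identity covariance, $h_N=N^{-1/d}$ and $\Gamma(h_N)=dN^{-2/d}$. The last assertion follows from (7) and Lemma 2.7. ∎

## D Helper results

**(H1)** If a nonnegative function of $(x,t)$ is log-concave, so is its integral over $x$ (Prékopa, 1973). In particular, marginals and convolutions of log-concave densities are log-concave. A log-concave density is also continuous on the interior of its support and is bounded by $a\,e^{-b|x|}$ for some $a,b>0$.

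**(H2)** A log-concave density on $\mathbb R$ with mean zero and variance one is at most $1$ everywhere and at least $1/16$ on $[-1/9,1/9]$. Its fourth moment is bounded by a universal constant (Lovász and Vempala, 2007, §5).

**(H3)** There is a universal constant $C$ such that, for every log-concave probability measure $\nu$ and every ball with $\nu(\mathbb B(z,r))\le1/2$,
$$\nu(\mathbb B(z,tr))\le Ct\,\nu(\mathbb B(z,r)),\qquad0\le t\le1$$
(Latała, 1999, applied to a translate of $\nu$).

**(H4)** There is a universal constant $L_0$ such that every log-concave density on $\mathbb R^n$ with identity covariance is bounded by $L_0^n$. This is the slicing theorem of Klartag and Lehec (2025), in its equivalent form for densities (see Klartag, 2006).

**(H5)** Let $G$ be a $C^1$ map of an open subset of Euclidean space into itself, with everywhere invertible Jacobian. The points whose orbits converge to a fixed point at which the Jacobian has an eigenvalue of modulus larger than one form a Lebesgue-null set (Lee et al., 2019).

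**(H6)** If $\rho$ is compactly supported and globally subanalytic, then $F$ has the Kurdyka–Łojasiewicz property at every configuration of distinct points (Portales et al., 2024, Lemma 3.9). Suppose that a sequence satisfies $F(Y^n)-F(Y^{n+1})\ge c\,|\nabla F(Y^n)|\,|Y^{n+1}-Y^n|$ for some $c>0$, and that $Y^{n+1}=Y^n$ whenever the cost does not decrease. If it has a limit point with this property, then it converges (Absil et al., 2005, Theorem 3.4; see also Portales et al., 2024, §3.3).
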